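# Parity Slack and the Cost of Learning in Fair Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser obeys K-parity if the numbers of male and female users it has won never differ by more than K. Existing regret bounds for learning to bid under this constraint grow with K. We ask whether a looser constraint is really harder to learn under.

For second price auctions with arbitrary unknown price distributions, public prices and T ≥ C₀K² slots, we show that the minimax regret is

$$\Theta\Big(\frac{\sqrt T}{K}+K\log\frac{T}{K^2}\Big).$$

Slack therefore first helps and then hurts. The regret falls from order $\sqrt T$ to $T^{1/4}\sqrt{\log T}$, and then climbs back. If prices are seen only after a win, the same rate holds up to logarithms, provided the optimal reward per slot is bounded away from zero.

**Keywords:** *Fairness, Ad auctions, Minimax regret, Markov Decision Process, Censored feedback*

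## 1 Introduction

An advertiser who must not discriminate by gender can enforce this through its own bids. Nasr and Tschantz [8] formalised the requirement as **K-parity** and described the optimal bids when the competition is known. Acharya [1] let the competition be unknown. By adapting UCRL2 [7], that work obtains regret $\tilde O(D_M T^{2/3})$ for continuous bids and $\tilde O(D_M\sqrt{AT})$ for $A$ discrete bids. Here $D_M\ge 2K$ is the diameter of the underlying Markov Decision Process (MDP).

These bounds suggest that every extra unit of slack makes learning more expensive. Yet an advertiser with unlimited slack bids truthfully and has nothing to learn. **Our question is how the cost of learning actually depends on K.** We compare the learner with an informed advertiser under the same constraint, so the price of fairness itself is not counted.

The parity MDP is a controlled birth and death chain. For other chains of this kind, [2] and [11] remove the diameter from $\sqrt T$ regret bounds. For market making with fixed inventory limits and one unknown parameter, [4] obtains regret $O(\log^2T)$ by showing that the loss is quadratic in the estimation error. For two-sided queues, [12] obtains regret $\tilde O(T^{1-\alpha})$ with buffers of size $T^\alpha$, where $\alpha\le1/6$. Its benchmark is a fluid relaxation, so that regret includes the price of the buffer. Finally, [3] studies trading with storage under a known distribution against a hindsight benchmark, and finds that gaps in the price distribution drive the difficulty. Our hard instances are also close to having a gap. None of these works determines the learning regret jointly in the capacity and the horizon.

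### 1.1 Contribution

1. **With public prices we find the minimax regret up to universal constants** for all $T\ge C_0K^2$ (Theorems 6 and 7). No density, smoothness or margin is assumed.
2. **With censored prices we obtain the same rate up to logarithms**, given a constant lower bound on the optimal average reward (Theorem 8).
3. Both upper bounds rest on a **stability inequality** (Theorem 4). An estimation error $\varepsilon$ costs $O(\varepsilon/K+K\varepsilon^2)$ per slot in every market.

For example, at $K=T^{1/4}$ the continuous-bid bound of [1] is at least of order $T^{11/12}$, and a diameter-free bound of the usual form would give $T^{1/2}$. The true rate is $T^{1/4}\log T$. All our bounds are in expectation.

### 1.2 Organisation of the paper

Section 2 sets up the auctions. Section 3 treats a known market and states the stability inequality. Section 4 gives the learning algorithms and their regret. Appendix A proves the upper bounds and Appendix B the lower bound. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are universal.

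## 2 Ad auction platform

### 2.1 Auctions and the parity constraint

We use the model of [1]. In each of $T$ slots an independent user arrives, who is male with probability $p_m\in(0,1)$ and female with probability $p_f=1-p_m$. A user of gender $\theta$ has expected value $v_\theta\in[0,1]$. The highest competing bid $D\in[0,1]$ has distribution function $g_\theta$.

The advertiser sees the gender and then bids or abstains. If its bid is at least $D$, it wins and earns $v_\theta-D$. Let $n_m,n_f$ count its wins.

**Definition 1.** The advertiser obeys *K-parity* if $|n_m-n_f|\le K$ after every slot, where $K\ge1$ is an integer.

Put $n=2K$. The **state** is $I=K+n_m-n_f\in\{0,\dots,n\}$, and it starts at $K$.

### 2.2 System parameters and goal

Give a male user the surplus $X=v_m-D$ and a female user the cost $Y=D-v_f$. The **threshold** $y\in[-1,1]$ stands for the bid $v_m-y$ on a male and the bid $v_f+y$ on a female. Negative bids are abstentions, and bids above 1 are capped. A male is then won iff $X\ge y$, and a female iff $Y\le y$. Define

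$$a(y)=P(\text{male},X\ge y),\qquad A(y)=\int_y^1a=\mathbb E[(X-y)^+;\text{male}],$$

$$b(y)=P(\text{female},Y\le y),\qquad B(y)=\int_{-1}^yb=\mathbb E[(y-Y)^+;\text{female}].$$

The function $a$ is non-increasing and $b$ is non-decreasing. A **market** is any law of a user with $X,Y\in[-1,1]$. It is **positive** if $a,b>0$ on $[-1,1]$.

Let $\mathrm{OPT}_T$ be the largest expected total reward under K-parity when the market is known. Let $\rho^*=\lim_T\mathrm{OPT}_T/T\le1$.

## 3 A full information model

### 3.1 Bidding strategies

By [8] and [1], the optimal bid is the value corrected by a shadow price that depends on the state. We record these prices as follows.

**Definition 2.** A *ladder* is a sequence $-1=x_0\le x_1\le\dots\le x_{n+1}=1$. It is *strict* if all the inequalities are strict. In state $i$ it uses the threshold $x_{i+1}$ for males and $x_i$ for females, abstaining when parity requires it. For $0\le i\le n$ put

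$$d_i=x_{i+1}-x_i,\quad u_i=\int_{x_i}^{x_{i+1}}a,\quad w_i=\int_{x_i}^{x_{i+1}}b,\quad r_i=A(x_{i+1})+B(x_i).$$

The ladder is *balanced* if $u_i=w_{i-1}$ for $1\le i\le n$.

Let $h(i)=-(x_1+\dots+x_i)$. In state $i$, the reward plus the change in $h$ equals $X-x_{i+1}$ for a won male and $x_i-Y$ for a won female. So every feasible bidding rule satisfies

$$\mathbb E[\text{reward}+h(I_{t+1})-h(I_t)\mid I_t=i]\le r_i,\tag{3.1}$$

and the ladder attains equality. Also

$$r_i-r_{i-1}=w_{i-1}-u_i,\qquad r_0=\sum_{i=1}^nu_i,\qquad r_n=\sum_{i=1}^nw_{i-1}.\tag{3.2}$$

In a positive market a ladder induces an irreducible chain. Its stationary law $\nu$ satisfies $\nu_{i-1}a(x_i)=\nu_ib(x_i)$, and its average reward is $\rho(x)=\sum_i\nu_ir_i$.

**Lemma 3.**

(a) *Any bounded positive pair, with $a$ non-increasing and $b$ non-decreasing, has a balanced ladder. Such a ladder is strict.*

*In a positive market:*

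(b) *A balanced ladder has $r_i=\rho^*$ for all $i$, and $|\mathrm{OPT}_T-T\rho^*|\le K$.*

(c) *Every ladder has $\max_ir_i\ge\rho^*$. In particular $\rho^*\le A(y)+B(y)$ for all $y$.*

(d) *Two copies of a ladder's chain fed the same users never cross. From any state, $t$ slots of the ladder earn at least $t\rho(x)-n$ in expectation.*

*Proof.* (a) For $s\le t$, a unique $y\in[s,t]$ solves $A(y)-B(y)=A(t)-B(s)$. It is continuous and increasing in $s$ and $t$. Replacing each interior $x_i$ by the solution for $(x_{i-1},x_{i+1})$ therefore maps ladders continuously to ladders. A Brouwer fixed point of this map is balanced. If one step $d_i$ of a balanced ladder vanished, all would.

(b) The $r_i$ are equal by (3.2). Sum (3.1) over the slots and use $|h(i)-h(K)|\le K$.

(c) Sum (3.1) again. For the second claim take $x_1=\dots=x_n=y$.

(d) Consider copies in adjacent states. Either they make the same decision, or exactly one of them wins and they merge. Their total rewards thus differ by at most 1. Now compare any start with a stationary start. □

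Any market becomes positive if we give a small extra weight to $X=1$ among males and to $Y=-1$ among females. The value $\mathrm{OPT}_T$ and the expected reward of a fixed algorithm are continuous in this weight. Since (b) is uniform, $\rho^*$ is continuous too, and $|\mathrm{OPT}_T-T\rho^*|\le K$ holds in every market. **It therefore suffices to prove the upper bounds for positive markets.**

### 3.2 Nearly balanced ladders are nearly optimal

For a strict ladder, let $\sigma$ be the probability vector on $\{1,\dots,n\}$ with $\sigma_{i+1}w_i=\sigma_iu_i$ for $1\le i<n$. Define the **imbalance** $V$ by

$$\delta_i=\big|\sqrt{u_i}-\sqrt{w_{i-1}}\big|,\qquad V=\sum_{i=1}^n\sqrt{\sigma_i}\,\delta_i .$$

**Theorem 4.** *In a positive market, every strict ladder satisfies*

$$\rho^*-\rho(x)\le\frac{3\sqrt{\rho^*}}{n}\,V+18\,nV^2 .$$

The proof is in Appendix A.1.

**Corollary 5.** *Let $x$ be balanced for a pair $(\hat a,\hat b)$ as in Lemma 3(a). Put $\varepsilon=\|\sqrt{\hat a}-\sqrt a\|_2+\|\sqrt{\hat b}-\sqrt b\|_2$, with norms in $L^2[-1,1]$. Then $\rho^*-\rho(x)\le3\varepsilon/n+18n\varepsilon^2$.*

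*Proof.* Since $\hat u_i=\hat w_{i-1}$, we have $\delta_i\le|\sqrt{u_i}-\sqrt{\hat u_i}|+|\sqrt{\hat w_{i-1}}-\sqrt{w_{i-1}}|$. The first term is at most the $L^2[x_i,x_{i+1}]$ norm of $\sqrt a-\sqrt{\hat a}$, and the second is bounded likewise. Hence $V\le(\sum_i\delta_i^2)^{1/2}\le\varepsilon$. □

## 4 Online Learning

### 4.1 Feedback and regret

The learner knows $K,p_m,v_m,v_f$, but not $g_m,g_f$. As in [1], **Type 1** feedback reveals the price after every slot, while **Type 2** feedback reveals it only after a win. The learner must obey K-parity throughout. Its regret is

$$\mathrm{Reg}=\mathrm{OPT}_T-\mathbb E[\text{total reward}].$$

The benchmark $T\rho^*$ used in [1] differs from ours by at most $K$. All three theorems below hold for either benchmark.

### 4.2 Type 1 feedback

> **Algorithm 1: Empirical ladder**
>
> 1. For the first $n^2$ slots follow the evenly spaced ladder $x_i=-1+2i/(n+1)$.
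> 2. For $t=n^2,2n^2,4n^2,\dots$:
>    - Let $\hat a,\hat b$ be the empirical versions of $a,b$ from the first $t$ slots, each increased by $1/t$.
>    - In slots $t+1,\dots,2t$ follow a balanced ladder of $(\hat a,\hat b)$.

**Theorem 6.** *For all $K$, $T$ and all markets, Algorithm 1 has*

$$\mathrm{Reg}\lesssim\frac{\sqrt T}{K}+K\log\Big(2+\frac T{K^2}\Big).$$

If prices and bids lie on a common grid, as in the experiments of [1], rounding bids down changes no outcome. The bound then holds with no dependence on the number of bids.

**Theorem 7.** *There is a universal $C_0$ with the following property. Let $T\ge C_0K^2$ and $p_m=v_m=v_f=1/2$. For every algorithm, possibly randomised and with Type 1 feedback, there are $g_m,g_f$ with $\rho^*\ge1/8$ and*

$$\mathrm{Reg}\gtrsim\frac{\sqrt T}{K}+K\log\frac T{K^2}.$$

The minimax regret is thus smallest at an intermediate slack:

| Scenario | Order of $K$ | Order of the minimax regret |
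|---|---|---|
| Strict parity | $1$ | $\sqrt T$ |
| Easiest slack in this range | $T^{1/4}/\sqrt{\log T}$ | $T^{1/4}\sqrt{\log T}$ |
| Loose parity | $\sqrt{T/C_0}$ | $\sqrt T$ |

**Intuition for the two terms.** In the hard markets, an error $\varepsilon$ in a winning probability accumulates along the ladder and moves its central thresholds by about $K\varepsilon$. Only a fraction of about $1/K$ of the users have intermediate prices.

- If these prices are spread out, every central state loses about $(K\varepsilon)^2/K$ per visit.
- If they form an atom near one threshold, that state loses about $\varepsilon$ per visit. It is visited a fraction of about $1/K$ of the time.

Summing $K\varepsilon^2+\varepsilon/K$ over the slots, with $\varepsilon=t^{-1/2}$, gives the rate.

### 4.3 Type 2 feedback

Under censoring, a ladder reveals high male prices only in its low states, which it may seldom visit. We keep a set of plausible ladders and play those that reach furthest into each tail. Eliminating policies while keeping all survivors covered is an idea from contextual bandits [5].

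Let $T\ge2K$, and suppose a number $\rho_0\in(0,\rho^*]$ is known. Put $L=10\log T$, $R=\lceil C_1\log^2T\rceil$ and $N_0=\lceil R/\rho_0\rceil$, where $C_1$ is a large universal constant. The candidates are the strict ladders whose entries are multiples of $T^{-3}$.

**Estimates.** Both thresholds of a slot are fixed before its user arrives. Let $N^m(y)$ count past slots with male threshold at most $y$. Let $N^f(y)$ count those with female threshold at least $y$. An abstention is not counted.

Each slot counted in $N^m(x_i)$ reveals $\min\{(X-x_i)^+,d_i\}\mathbb 1_{\text{male}}$, whose mean is $u_i$. Let $\hat u_i$ be the average of these observations, and define $\hat w_{i-1}$ symmetrically. Put

$$e_i^m=\sqrt{Ld_i/N^m(x_i)},\qquad e_i^f=\sqrt{Ld_{i-1}/N^f(x_i)}.$$

A ladder **passes the test** if $|\sqrt{\hat u_i}-\sqrt{\hat w_{i-1}}|\le e_i^m+e_i^f+3/T$ for all $1\le i\le n$.

**Simulated chain.** In a given state of a ladder, a slot has four outcomes: a male or a female, won or lost. Each outcome has an empirical frequency $\hat p$ over the $N$ slots counted for the relevant gender and threshold. Give it the weight $\tilde p=(\sqrt{\hat p}+\sqrt{L/N})^2$. For a gender on which the ladder abstains, use the known probabilities as weights. Normalising the four weights defines the simulated chain.

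**Steering.** To move up one state, use the male threshold $-1$ and abstain on females until a win occurs. Moving down is symmetric.

> **Algorithm 2: Ladder elimination**
>
> 1. Steer one state up and one state down, $N_0$ times.
> 2. For phases $t=1,2,4,\dots$:
>    - Permanently discard the ladders that fail the test. If none remains, abstain from now on.
>    - For $k=1,2,4,\dots,t$, call $(x,i)$ *k-rich* if the simulated chain of $x$, started at 0, spends at least $k$ of $t$ slots in states below $i$ with probability at least $1/2$. Among surviving $k$-rich pairs, if any, select one with the least $x_i$.
>    - Make the symmetric selections, with start $n$, states at least $i$, and the greatest $x_i$.
>    - For each selection, repeat $R$ times: steer to its start state, then follow its ladder for $t$ slots.

**Theorem 8.** *With Type 2 feedback, in every market with $\rho^*\ge\rho_0$, Algorithm 2 has*

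$$\mathrm{Reg}\lesssim\frac{\sqrt T}{K}\log^3T+\frac K{\rho_0}\log^4T .$$

By Theorem 7, this is optimal up to logarithms for any fixed $\rho_0\le1/8$ and all $T\ge C_0K^2$.

## 5 Conclusion

The diameter of the parity MDP does not describe how hard it is to learn. The minimax regret falls like $1/K$ until $K$ is roughly $T^{1/4}$, and only then begins to grow.

Three points remain open. We do not know whether the factor $1/\rho_0$ and the extra logarithms are needed under censoring. Algorithm 2 enumerates ladders, so it is not computationally efficient. Finally, we have not determined the rate for $T<C_0K^2$.

## Appendix A - Upper bounding the regret

### A.1 Proof of Theorem 4

When prices have atoms, the stationary law $\nu$ is discontinuous in the ladder. We work with $\sigma$ instead, which is stable and lies within one state of $\nu$.

**Steps to bound the loss:**

1. Compare $\sigma$ with its optimal counterpart, by a discrete maximum principle.
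2. Compare $\sigma$ with $\nu$.
3. Derive two bounds on the loss.
4. Combine them.

Let $\lambda$ be a balanced ladder, and mark its quantities with a star. By the definition of $\sigma$, the equations

$$\kappa_i=\sigma_iu_i,\qquad \kappa_{i-1}=\sigma_iw_{i-1}\qquad(1\le i\le n)$$

consistently define $\kappa_0,\dots,\kappa_n$. Then $V=\sum_i|\sqrt{\kappa_i}-\sqrt{\kappa_{i-1}}|$. Put

$$Q=\frac{\kappa_{\max}}{\kappa_{\min}},\qquad H=\sum_{i=1}^n|\kappa_i-\kappa_{i-1}|=\sum_{i=1}^n\sigma_i|r_i-r_{i-1}|.$$

For $\lambda$, all the $\kappa_i$ equal a single number $\kappa^*$. Since $\sum_{i\ge1}u_i^*=\rho^*$ and $\sum_{i\ge1}1/u_i^*=1/\kappa^*$, Cauchy–Schwarz gives

$$\kappa^*\le\rho^*/n^2.\tag{A.1}$$

The ratio $\int_s^tb\big/\int_s^ta$ is the $a$-weighted average over $[s,t]$ of the non-decreasing function $b/a$. It is therefore non-decreasing in both $s$ and $t$, and lies between $(b/a)(s)$ and $(b/a)(t)$. We call this **ratio monotonicity**.

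**Step 1.** Let $z_i=\sigma_i^*/\sigma_i$. We claim that

$$\kappa^*/\kappa_{\max}\le z_i\le\kappa^*/\kappa_{\min}.\tag{A.2}$$

The definitions give

$$\frac{u_i}{u_i^*}=\frac{z_i\kappa_i}{\kappa^*},\qquad\frac{w_{i-1}}{w_{i-1}^*}=\frac{z_i\kappa_{i-1}}{\kappa^*},\qquad\frac{z_{i+1}}{z_i}=\frac{w_i/u_i}{w_i^*/u_i^*}.$$

Suppose $z_i>\kappa^*/\kappa_{\min}$, so that $u_i>u_i^*$ and $w_{i-1}>w_{i-1}^*$.

- If $x_i\ge\lambda_i$, then $A(x_{i+1})=A(x_i)-u_i<A(\lambda_{i+1})$, so $x_{i+1}>\lambda_{i+1}$. This forces $i<n$, and ratio monotonicity gives $z_{i+1}\ge z_i$. The same situation then holds at $i+1$, which cannot continue forever.
- If $x_i\le\lambda_i$, then $B(x_{i-1})=B(x_i)-w_{i-1}<B(\lambda_{i-1})$, so $x_{i-1}<\lambda_{i-1}$. This forces $i>1$ and $z_{i-1}\ge z_i$. Repeating downwards is again impossible.

Now suppose $z_i<\kappa^*/\kappa_{\max}$, so that $u_i<u_i^*$ and $w_{i-1}<w_{i-1}^*$. If $x_i\le\lambda_i$, we get $x_{i+1}<\lambda_{i+1}$, $i<n$ and $z_{i+1}\le z_i$. If $x_i\ge\lambda_i$, we get $x_{i-1}>\lambda_{i-1}$, $i>1$ and $z_{i-1}\le z_i$. Both cases are impossible as before, which proves (A.2).

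Since $\sum_i\sigma_iz_i=1$, it follows that

$$\kappa_{\min}\le\kappa^*\le\kappa_{\max},\qquad|\sigma_i^*-\sigma_i|\le(Q-1)\sigma_i.\tag{A.3}$$

**Step 2.** Let $S_i=\sigma_1+\dots+\sigma_i$ and $F_i=\nu_0+\dots+\nu_{i-1}$. Ratio monotonicity gives

$$\nu_{i+1}/\nu_i\le\sigma_{i+1}/\sigma_i\le\nu_i/\nu_{i-1}\qquad(1\le i<n).$$

Set $\sigma_0=\sigma_{n+1}=0$. Then $\sigma_i/\nu_i$ is non-decreasing on $\{0,\dots,n\}$, and $\sigma_{i+1}/\nu_i$ is non-increasing there. Monotone likelihood ratios imply stochastic order, so

$$S_{i-1}\le F_i\le S_i.\tag{A.4}$$

The same holds for the starred quantities.

The ratios $\sigma_{i+1}/\sigma_i$ are non-increasing, so $\sigma$ is unimodal. Let $j$ be a mode. Then

$$\sigma_j\ge1/n,\qquad S_i\le n\sigma_i\ \ (i\le j),\qquad1-S_{i-1}\le n\sigma_i\ \ (i\ge j).\tag{A.5}$$

**Step 3.** By (A.3), $|S_k^*-S_k|\le(Q-1)\min\{S_k,1-S_k\}$. For $k\in\{i-1,i\}$ this is at most $(Q-1)n\sigma_i$, by (A.5). With (A.4) we obtain

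$$|F_i^*-F_i|\le\big(1+n(Q-1)\big)\sigma_i.$$

Apply (3.1) for the ladder $x$ to a stationary run of $\lambda$. This gives $\rho^*\le\sum_i\nu_i^*r_i$. Summing by parts,

$$\rho^*-\rho(x)\le\sum_{i=1}^n(F_i-F_i^*)(r_i-r_{i-1})\le\big(1+n(Q-1)\big)H.\tag{A.6}$$

For the second bound, Lemma 3(c) at $y=x_j$ gives $\rho^*\le r_j+u_j\le r_j+n\kappa_{\max}$. By (A.4) and (A.5),

$$r_j-\rho(x)=\sum_{i\le j}F_i(r_i-r_{i-1})-\sum_{i>j}(1-F_i)(r_i-r_{i-1})\le nH.$$

Hence

$$\rho^*-\rho(x)\le n(\kappa_{\max}+H).\tag{A.7}$$

**Step 4.** We have $\sqrt{\kappa_{\max}}-\sqrt{\kappa_{\min}}\le V$. By (A.3), every $\sqrt{\kappa_i}$ is within $V$ of $\sqrt{\kappa^*}$. Therefore $H\le2(\sqrt{\kappa^*}+V)V$.

If $V\le\sqrt{\kappa^*}/2$, then $H\le3\sqrt{\kappa^*}V$ and

$$Q-1\le(1+2V/\sqrt{\kappa^*})^2-1\le6V/\sqrt{\kappa^*}.$$

So (A.6) bounds the loss by $3\sqrt{\kappa^*}V+18nV^2$.

Otherwise $\kappa_{\max}\le9V^2$ and $H\le6V^2$, so (A.7) bounds the loss by $15nV^2$. In both cases (A.1) completes the proof. □

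### A.2 Regret bound for Type 1 feedback

We prove Theorem 6. Here and in A.3 we measure losses against $\rho^*$ per slot, which changes the regret by at most $K$.

By Lemma 3(c), the evenly spaced ladder has $r_i=A(x_i)+B(x_i)-u_i\ge\rho^*-2/(n+1)$. By Lemma 3(d), the first $n^2$ slots lose at most $3n$.

An empirical frequency $\hat p$ from $t$ samples satisfies

$$\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/t.$$

Hence $\mathbb E(\sqrt{\hat p+1/t}-\sqrt p)^2\le4/t$. Integrating over $y$ gives $\mathbb E\varepsilon^2\le32/t$ in Corollary 5. The episode that starts after slot $t$ therefore loses at most

$$t\Big(\frac3n\sqrt{\frac{32}t}+\frac{576n}t\Big)+n\le\frac{17\sqrt t}n+577n.$$

Summing over $t=2^kn^2<T$ proves the theorem. □

**About posterior sampling.** Suppose the market is drawn from a prior, and the empirical functions are replaced by a posterior draw, as in PSRL [9]. The draw and the true market have the same joint law with the data. The triangle inequality through the empirical functions again gives $\mathbb E\varepsilon^2\lesssim1/t$. So, with these episodes, the Bayesian regret obeys the same bound for every prior.

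### A.3 Regret bound for Type 2 feedback

We prove Theorem 8. We may assume $\rho_0\ge1000/T$, since the regret is always at most $2T$. Every phase that starts has $t\le2T$.

For non-negative numbers $o_i$ with total $t\ge1$, comparison with an integral gives

$$\sum_i\frac{o_i}{\max\{1,\sum_{k\le i}o_k\}}\le1+\log t.\tag{A.8}$$

#### A.3.1 Confidence intervals

Let $\hat p$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $p$. By [6], the probability that $\hat p$ lies beyond $p'$, on the side away from $p$, is at most $e^{-N\,\mathrm{kl}(p',p)}$. Since $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$, we have

$$|\sqrt{\hat p}-\sqrt p|\le\sqrt{L/N}\tag{A.9}$$

except with probability $2e^{-L}$.

Whether a slot is counted in $N^m(y)$ or $N^f(y)$ is decided before its user arrives. The counted users are therefore i.i.d. The algorithm estimates $O(T^6)$ means, each with at most $T$ possible sample sizes. Except with probability $O(T^{-3})$, (A.9) holds for all of them, after rescaling to $[0,1]$.

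On this event every ladder that passes the test has

$$\delta_i\le2e_i^m+2e_i^f+3/T.\tag{A.10}$$

Moreover, some candidate always passes. Mix $\lambda$ with the evenly spaced ladder, giving the latter the weight $(n+1)T^{-3}/2$, and round down to the grid. The result is strict and lies within $(n+2)T^{-3}\le2T^{-2}$ of $\lambda$. It has $|u_i-w_{i-1}|\le8T^{-2}$, and hence $\delta_i\le3/T$.

#### A.3.2 All survivors are covered

Let $Z_t(x,i)$ be the expected number of slots, out of $t$, that the true chain of $x$ spends below $i$, maximised over the start state. Then $Z_{2t}\le2Z_t$ and $Z_t(x,i)\ge\max\{1,tF_i\}$.

**Lemma 9.** *Except with probability $O(T^{-2})$, at the start of each phase $t$ every survivor satisfies*

$$N^m(x_i)\ge R\,Z_t(x,i)/50\qquad(1\le i\le n).$$

*The symmetric statement holds for $N^f$.*

*Proof.* We use induction on the phases, assuming (A.9). For $t=1$ the claim follows from $N_0\ge R$.

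Fix a survivor in phase $t$. Each outcome has $\sqrt p\le\sqrt{\tilde p}\le\sqrt p+2\sqrt{L/N}$. Using $\log y\le y-1$, the relative entropy of one true slot with respect to one simulated slot is

$$\sum p\log\frac p{\tilde p}+\log\sum\tilde p\le\sum\frac{(\tilde p-p)^2}{\tilde p}\le4\sum(\sqrt{\tilde p}-\sqrt p)^2.$$

Fix a start state, and let $o_i$ be the true expected number of visits to $i$ in $t$ slots. Then $Z_t(x,i)\ge\max\{1,\sum_{k<i}o_k\}$. By the chain rule, the induction hypothesis and (A.8), the relative entropy of the whole trajectory is at most

$$32L\sum_{i=1}^n\Big(\frac{o_{i-1}}{N^m(x_i)}+\frac{o_i}{N^f(x_i)}\Big)\le\frac{3200L(1+\log t)}R\le\frac1{50}.$$

By Pinsker's inequality, the true and simulated trajectories are within $0.1$ in total variation.

Each run selected at level $k$ therefore spends at least $k$ slots below its selected index with probability at least $0.4$. Except with probability $e^{-0.08R}\le T^{-3}$, at least $R/5$ of its $R$ repetitions do so. There are $O(\log^2T)$ selections in all.

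Now take any surviving pair $(x,i)$. It is 1-rich. Let $k$ be the largest level at which it is rich. The pair selected at level $k$ has threshold at most $x_i$, so the phase ends with $N^m(x_i)\ge Rk/5$.

By the maximality of $k$, the true chain of $x$ started at 0 spends at least $2k$ of $t$ slots below $i$ with probability at most $0.6$. By Lemma 3(d), this holds from every start. By the strong Markov property, the count reaches $2kl$ with probability at most $0.6^l$. Hence $Z_t(x,i)\le5k$, and

$$N^m(x_i)\ge RZ_t(x,i)/25\ge RZ_{2t}(x,i)/50.\qquad\square$$

#### A.3.3 Survivors have small imbalance

**Lemma 10.** *On the events above, every ladder surviving the test of phase $t$ has $V\lesssim(\rho^*t)^{-1/2}$.*

*Proof.* All counts are at least $N_0$. By (A.10),

$$W:=\sum_i\delta_i^2\le48L/N_0+27/T\le\rho^*/16.$$

By (3.2), Cauchy–Schwarz and Lemma 3(c),

$$r_{\max}-r_{\min}\le\sqrt W(\sqrt{r_0}+\sqrt{r_n})\le r_{\max}/2.$$

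So every $r_i\ge\rho^*/2$. Since $r_i\le2\max\{a(x_{i+1}),b(x_i)\}$, we get

$$\max\{a(x_{i+1}),b(x_i)\}\ge q:=\rho^*/4\qquad(0\le i\le n).\tag{A.11}$$

Detailed balance gives $\nu_ib(x_i)\le\nu_{i-1}$. With (A.4), this yields $F_i\ge b(x_i)F_{i+1}/2\ge b(x_i)S_i/2$. Symmetrically, $1-F_i\ge a(x_i)(1-S_{i-1})/2$. Lemma 9 now gives

$$(e_i^m)^2\le\frac{100Ld_i}{R\,b(x_i)\max\{1,tS_i\}},\qquad(e_i^f)^2\le\frac{100Ld_{i-1}}{R\,a(x_i)\max\{1,t(1-S_{i-1})\}}.$$

We claim that $\delta_i\lesssim\sqrt{\omega_i}+1/T$, where

$$\omega_i=\frac{L(d_{i-1}+d_i)}{Rq}\Big(\frac1{\max\{1,tS_i\}}+\frac1{\max\{1,t(1-S_{i-1})\}}\Big).$$

If $a(x_i),b(x_i)\ge q$, this follows directly from (A.10).

Suppose $b(x_i)<q$. Then (A.11) gives $a(x_i)\ge a(x_{i+1})\ge q$. Hence $e_i^f\lesssim\sqrt{\omega_i}$ and $u_i\ge qd_i$. There are two cases.

- If $w_{i-1}\ge u_i/4$, then $b(x_i)d_{i-1}\ge qd_i/4$. So $d_i/b(x_i)\le4d_{i-1}/q$, and $e_i^m\lesssim\sqrt{\omega_i}$.
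- If $w_{i-1}<u_i/4$, then $\delta_i\ge\sqrt{u_i}/2$. Also $e_i^m\le\sqrt{Lu_i/(qN_0)}\le\sqrt{u_i}/8$. So (A.10) gives $\delta_i\le4e_i^f+6/T$.

The case $a(x_i)<q$ is symmetric, and the claim follows.

Finally, use Cauchy–Schwarz, the bound $\sum_i(d_{i-1}+d_i)\le4$, and (A.8) for the numbers $t\sigma_i$ in both orders. This gives

$$V\lesssim\sqrt{\frac{L(1+\log t)}{Rqt}}+\frac{\sqrt n}T\lesssim\frac1{\sqrt{\rho^*t}}.\qquad\square$$

#### A.3.4 Summing over phases

Steering up one state takes $1/p_m$ slots on average and earns at least $-1$. Since $\rho^*\le A(-1)\le2p_m$, it loses at most 3. Steering down is symmetric. So step 1 of the algorithm loses at most $6N_0$, and reaching a start state loses at most $3n$.

Condition on a history, at the start of phase $t$, in which (A.9) and the bounds of Lemma 9 have held so far. By Theorem 4, Lemma 10 and Lemma 3(d), each run loses $O(\sqrt t/n+n/\rho^*)$ in expectation. This remains true if the horizon cuts the run short.

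A phase has $O(\log^3T)$ runs, and there are $O(\log T)$ phases, with $t$ doubling each time. The other histories contribute $O(1)$ in total. Summing proves Theorem 8. □

## Appendix B - Lower bounding the regret

### B.1 A family of markets

With $v_m=v_f=1/2$, we have $X,Y\in[-\frac12,\frac12]$. Add $\frac12$ to both. This changes every total reward by at most $K/2$ and leaves $\rho^*$ unchanged.

Let $\gamma=10^{-3}$ and $|s|\le\gamma/n$, and let $G$ be the distribution function of a law on $(0,1)$. The market $M(G,s)$ is:

| User | Probability |
|---|---|
| male, $X=1$ | $e^{-s}/4$ |
| male, $X=0$ | $1/2-e^{-s}/4$ |
| female, $Y=0$ | $1/4$ |
| female, $Y\sim G$ | $\gamma/(4n)$ |
| female, $Y=1$ | $1/4-\gamma/(4n)$ |

Apply Lemma 3(a) on $[0,1]$ to obtain a balanced ladder $0=\lambda_0<\dots<\lambda_{n+1}=1$. Since $B(0)=0$, the proof of Lemma 3(b) applies to it.

Let $\bar G_i$ be the average of $G$ over $[\lambda_i,\lambda_{i+1}]$. The balance equations read

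$$\log(d_i/d_{i-1})=s+\log(1+\gamma\bar G_{i-1}/n).\tag{B.1}$$

Any two steps are thus within a factor $e^{2\gamma}$ of each other. In particular $d_i\ge1/(2n)$, and $\rho^*=e^{-s}(1-d_0)/4\ge1/8$.

We charge the learner for its disagreements with $\lambda$, in the manner of compensated coupling [10]. Include its random seed in the history. Let $\ell_t\ge0$ be the slack in (3.1) for $\lambda$ in slot $t$, given the history. In state $i$, a disagreement on a male costs $|X-\lambda_{i+1}|$ and a disagreement on a female costs $|Y-\lambda_i|$. The number $\ell_t$ is the conditional mean of this cost. Summing, and allowing for the shift above,

$$\mathrm{Reg}\ge\mathbb E\sum_{t\le T}\ell_t-3K.\tag{B.2}$$

Call a state $j$ **central** if $n/4\le j\le3n/4$.

### B.2 Central thresholds are sensitive

**Lemma 11.** *Let $\lambda,\lambda'$ be the ladders of $M(G,s)$ and $M(G,s+\tau)$, where $\tau\ge0$. Then $\lambda_j-\lambda_j'\ge n\tau/100$ for every central $j$.*

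*Proof.* Put $\eta=\max_i|\lambda_i-\lambda_i'|$. Let $\iota$ be the piecewise linear function with $\iota(\lambda_i)=i$, and define $\iota'$ likewise. All steps are at least $1/(2n)$, so $|\iota-\iota'|\le2n\eta$. Moreover

$$\bar G_i=\int\min\{1,(i+1-\iota(y))^+\}\,dG(y),$$

so $\sum_i|\bar G_i-\bar G_i'|\le2n\eta$. By (B.1), $d_i'\propto d_ie^{i\tau+\zeta_i}$ for a sequence $\zeta$ with $\max\zeta-\min\zeta\le2\gamma\eta$.

Multiplying a probability vector by $e^f$ and renormalising moves its partial sums by at most $\max f-\min f$. Hence $\eta\le n\tau+2\gamma\eta$, and so $\eta\le2n\tau$.

Let $d''_i\propto d_ie^{i\tau}$ be a probability vector, with partial sums $\lambda_j''=\sum_{i<j}d_i''$. Then $|\lambda_j''-\lambda_j'|\le4\gamma n\tau$. Since $n\tau\le2\gamma$, we also have $d_i''\ge1/(2n)$. Therefore

$$\lambda_j-\lambda_j''=\sum_{k<j\le l}d_k''d_l\big(e^{(l-k)\tau}-1\big)\ge\frac\tau{4n^2}\cdot\frac{j(n+1-j)(n+1)}2\ge\frac{3n\tau}{128}.$$

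As $3/128-4\gamma>1/100$, the lemma follows. □

### B.3 Central states cannot be avoided

Let $\Lambda_t=\ell_{t+1}+\dots+\ell_{2t}$. Let $U_j$ count the visits to state $j$ in these slots. From now on $t\ge C_2n^2$, where $C_2$ is a large universal constant.

**Lemma 12.** *If $\mathbb E\Lambda_t\le t/(2400n)$, then $P\big(U_j\ge t/(16n)\big)\ge3/4$ for every central $j$.*

*Proof.* Put $\phi_k=-k$ for $k\le j$ and $\phi_k=n+1-k$ for $k>j$. Let $\Phi(i)=\phi_1+\dots+\phi_i$. Then $\phi_0=\phi_{n+1}=0$, and

$$\phi_{i+1}-\phi_i=-1+(n+1)\mathbb 1_{i=j},\qquad|\phi_k|\le3\min\{k,n+1-k\}\le6n\min\{\lambda_k,1-\lambda_k\}.$$

Suppose first that the learner agrees with $\lambda$ on all users with $X$ or $Y$ in $\{0,1\}$. Then the mean increment of $\Phi$ in state $i$ is within $\gamma$ of $(\phi_{i+1}-\phi_i)/4$. A disagreement on such a user alters the increment by some $|\phi_k|$, and costs at least $\min\{\lambda_k,1-\lambda_k\}$. So in every slot

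$$\mathbb E[\text{increment of }\Phi\mid\text{history}]\le-\tfrac18+n\mathbb 1_{I=j}+6n\ell.$$

The range of $\Phi$ is at most $n^2$. Summing over the $t$ slots gives

$$nU_j\ge t/8-n^2-6n\Lambda_t-\xi,$$

where $\xi$ is a sum of martingale differences with $\mathbb E\xi^2\le tn^2$.

We have $n^2\le t/48$. By the Markov and Chebyshev inequalities, each of $6n\Lambda_t$ and $\xi$ exceeds $t/48$ with probability at most $1/8$. Outside these two events, $nU_j\ge t/16$. □

### B.4 Proof of Theorem 7

Take two markets as in Lemma 11, with $\tau=1/(4\sqrt t)$. Note that $\tau\le\gamma/n$. The relative entropy between their laws for one user is at most $\tau^2$. By Pinsker's inequality, the laws $P,P'$ of the first $2t$ slots are within $1/4$ in total variation.

In state $j$, any decision on a female with $Y\in(\lambda_j',\lambda_j)$ is a disagreement in one of the two markets. So, at each history ending in state $j$,

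$$\ell+\ell'\ge\Gamma_j:=\frac\gamma{4n}\int\big(\min\{\lambda_j-y,\;y-\lambda_j'\}\big)^+\,dG(y).$$

If the hypothesis of Lemma 12 holds under $P$, the measure $\min\{P,P'\}$ gives mass at least $1/2$ to the event $U_j\ge t/(16n)$, for each central $j$. Hence, in all cases,

$$\mathbb E\Lambda_t+\mathbb E'\Lambda_t'\ge\min\Big\{\frac t{2400n},\ \frac t{32n}\sum_{j\text{ central}}\Gamma_j\Big\}.\tag{B.3}$$

**An atom gives $\sqrt T/K$.** Consider the ladder on $[0,1]$ with $d_i=d_{i-1}$ for $i\le K$ and $d_i=(1+\gamma/n)d_{i-1}$ for $i>K$. Let $G$ be the point mass at its $K$-th threshold $y_0$. By (B.1), this ladder is balanced for $M(G,0)$.

Take $t=\lfloor T/2\rfloor$ and the two parameters $\pm1/(8\sqrt t)$. By Lemma 11, their $K$-th thresholds lie on opposite sides of $y_0$, each at distance at least $n/(800\sqrt t)$. So $\Gamma_K\gtrsim1/\sqrt t$. By (B.3), one of the two markets has $\mathbb E\sum_t\ell_t\gtrsim\sqrt T/K$.

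**A density gives $K\log(T/K^2)$.** Let $G$ be uniform. Lemma 11 gives

$$\Gamma_j=\frac{\gamma(\lambda_j-\lambda_j')^2}{16n}\gtrsim\frac nt$$

for each of the at least $n/2$ central states. So the right side of (B.3) is $\gtrsim n$ for every $s\in[-\gamma/n,0]$.

Integrating over these $s$ shows that the average of $\mathbb E\Lambda_t$ over $s\in[-\gamma/n,\gamma/n]$ is $\gtrsim n$. Now sum over the powers of two $t\in[C_2n^2,T/2]$, whose blocks of slots are disjoint. For $C_0$ large, some $s$ has $\mathbb E\sum_t\ell_t\gtrsim K\log(T/K^2)$.

The larger of the two lower bounds is at least half their sum. For $C_0$ large it also absorbs the term $3K$ in (B.2). This proves Theorem 7. □
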